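\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\sgn}{sgn}

\title{\Large\bf Spatial Domains Augmented with Complete Indifference: Target Rules with a Default in Higher Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A society of at least three agents chooses a point of a metric space. Each agent ranks points by their distance from a peak or is completely indifferent. For single-peaked or indifferent agents on an interval, De, Panda and Pramanik showed that the onto, pairwise strategy-proof rules are the target rules with a default. We prove a counterpart in every dimension $m\ge3$, for an explicit family of curved geodesic spaces whose points are Euclidean balls. Up to its default, exactly one rule on such a space is onto and pairwise strategy-proof, and it is anonymous, efficient and group strategy-proof. In contrast, no normed space of finite dimension $m\ge2$ admits an onto, group strategy-proof rule. We also determine the finite-dimensional norms that admit an onto, pairwise strategy-proof rule satisfying replacement domination: the unit ball must be the convex hull of two opposite faces. Weak group strategy-proofness can be added exactly when the ball is a cylinder.
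\end{abstract}

\section{Introduction}

Consider a public decision with several attributes, such as the site of a facility and the size of the area that it serves. The alternatives form a metric space. An agent either wants the outcome to be near her peak or does not care about it at all. We ask which geometries allow such a society to make its decision in a way that no coalition can manipulate.

\citet{DPP} settled the problem for single-peaked preferences on an interval. With three or more agents, and with complete indifference admitted, every onto rule that resists manipulation by pairs is a \emph{target rule with a default}. Efficiency, anonymity, the tops-only property and group strategy-proofness then come for free.

The literature suggests that such a conclusion needs a one-dimensional set of alternatives. In Euclidean spaces of dimension at least three, no strategy-proof rule is anonymous and efficient \citep{PSS}. In strictly convex normed spaces of dimension at least two, unanimity and weak group strategy-proofness force a dictatorship \citep{BLL,TYZ}. \citet{Walsh} gives an impossibility result for the Manhattan distance.

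Our first theorem shows that the whole conclusion can hold in any dimension $m\ge3$. The alternatives are the balls of $\mathbb R^{m-1}$, each described by a center and a radius. The metric treats a given change as less significant when the ball is large. On this space, the only onto and pairwise strategy-proof rule, up to its default, selects the smallest ball that covers all peaks. This rule is anonymous, efficient and group strategy-proof. The characterization persists when the domain is enlarged to a broad ordinal class of preferences, and the tops-only property is then a conclusion as well. We know of no earlier example of an anonymous, efficient and group strategy-proof rule for arbitrarily many agents on a geodesic space of dimension greater than two.

The metrics in that theorem do not come from a norm, and our second theorem shows that they cannot. With complete indifference admitted, a finite-dimensional normed space has an onto, group strategy-proof rule only if it is a line. The theorem also says which norms allow the weaker incentive properties, when these are combined with the solidarity axiom of replacement domination. Pairwise strategy-proofness is attainable exactly when the unit ball is the convex hull of two opposite faces. Weak group strategy-proofness can be added exactly when the ball is a cylinder. For the $\ell_p$ norms, and for all norms in the plane, we settle the existence of onto, pairwise strategy-proof rules without any solidarity axiom.

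Target rules originate in the study of solidarity \citep{Thomson,CT}. They extend to trees \citep{Vohra,Klaus}; see also \citet{BP}. \citet{Klaus} characterizes coordinatewise target rules in Euclidean spaces, but these rules are not efficient. \citet{Gordon07} connects solidarity with group strategy-proofness in a general model with a variable population. \citet{Gordon15} shows that, on attribute-based domains, solidarity is compatible with efficiency only on trees. In a discrete setting, \citet{NTY} construct anonymous, efficient and group strategy-proof rules on a family of graphs that includes trees and cliques.

Several of our tools have precedents. We work with option sets, as in \citet{BarberaPeleg}. The veto structure in Proposition~\ref{veto} is known for two alternatives \citep{BBM,Manjunath}. Our rules choose upper bounds in a partial order, like the supremum rules of \citet{CM}, although our orders need not be semilattices. \citet{NPS} obtain individual strategy-proofness by lifting a facility out of the plane that contains the peaks. The radius plays a related role here, but in our model every alternative is a possible peak.

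Section~\ref{model} sets out the model and Section~\ref{main} states the theorems. Section~\ref{role} examines the role of curvature and of solidarity, and Section~\ref{conclusion} concludes. The proofs are in the Appendix.

\section{Model}\label{model}

The set of alternatives is a metric space $(A,d)$. A point $y$ is \emph{between} $x$ and $z$ if $d(x,y)+d(y,z)=d(x,z)$. The space is \emph{geodesic} if any two points are joined by an isometric copy of an interval. The set of agents is $N=\{1,\dots,n\}$, and \textbf{we assume $n\ge3$ throughout}.

A preference $R_i$ is a complete and transitive relation on $A$, with strict part $P_i$. Complete indifference is denoted by $R^0$. For $a\in A$, the \emph{distance preference} $R[a]$ ranks $x$ weakly above $y$ if and only if $d(a,x)\le d(a,y)$. Put
\[
\mathcal M_0=\{R[a]:a\in A\}\cup\{R^0\}.
\]
A \emph{rule} on a domain $\mathcal D$ of preferences is a map $f:\mathcal D^n\to A$. The domain is $\mathcal M_0$ unless we say otherwise. If a preference has a unique best alternative, that alternative is its \emph{peak}. We write $\tau(R)$ for the set of peaks of the agents with $R_i\ne R^0$, and $R^{0N}$ for the profile $(R^0,\dots,R^0)$.

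\begin{defn}
A coalition $S$ \emph{manipulates} $f$ at $R$ via $R'_S$ if $f(R'_S,R_{-S})\,R_i\,f(R)$ for all $i\in S$, with strict preference for some $i\in S$. The rule is \emph{group strategy-proof} if no coalition can manipulate it, and \emph{pairwise strategy-proof} if no coalition of one or two agents can. It is \emph{weakly group strategy-proof} if there is no manipulation from which every member of the coalition strictly gains.
\end{defn}

\begin{defn}
A rule is \emph{onto} if its range is $A$. It is \emph{efficient} if, at each profile $R$, no alternative is weakly preferred to $f(R)$ by all agents and strictly by some. It is \emph{anonymous} if it is invariant under permutations of the agents. It is \emph{tops-only} if it depends only on who is indifferent and on the peaks of the others.
\end{defn}

An onto, group strategy-proof rule is efficient, because the grand coalition can obtain any alternative. The last axiom requires a change in one agent's preference to affect all other agents in the same direction.

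\begin{defn}
A rule satisfies \emph{replacement domination} if there are no profile $R$, agent $k$, preference $R'_k$ and agents $i,j\ne k$ such that $f(R)\,P_i\,f(R'_k,R_{-k})$ and $f(R'_k,R_{-k})\,P_j\,f(R)$.
\end{defn}

\section{Main Results}\label{main}

We first extend target rules to metric spaces. Let $\varphi:A\to\mathbb R$ satisfy $|\varphi(x)-\varphi(y)|\le d(x,y)$. Say that $y$ is \emph{above} $x$, and write $x\preceq y$, if $\varphi(y)-\varphi(x)=d(x,y)$. This is a partial order. An upper bound of a set is \emph{lowest} if it minimizes $\varphi$ among the upper bounds of that set.

\begin{defn}
The function $\varphi$ is a \emph{height function} if
\begin{enumerate}
\item[(H1)] any two points have an upper bound that is between them, and
\item[(H2)] every nonempty finite set has a lowest upper bound.
\end{enumerate}
A \emph{target rule with a default} for $\varphi$ selects a lowest upper bound of $\tau(R)$ at each $R\ne R^{0N}$, and an arbitrary default at $R^{0N}$.
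\end{defn}

If $\varphi=-d(\cdot,s)$, the rule considers the points that lie between the target $s$ and every peak, and chooses one that is farthest from $s$. On an interval this is the rule of \citet{DPP}. General height functions also allow a target at infinity.

\begin{prop}\label{target}
On any metric space, every target rule with a default is onto and pairwise strategy-proof, and satisfies replacement domination.
\end{prop}

Our converse results start from the next proposition, which needs no geometry. It says that each report accepts a set of alternatives and vetoes the rest, regardless of who makes it.

\begin{prop}\label{veto}
Let $\mathcal D$ contain $R^0$ and, for each $a\in A$, a preference with peak $a$. Let $f:\mathcal D^n\to A$ be onto and pairwise strategy-proof. There are sets $O(Q)\subseteq A$ for $Q\in\mathcal D$, with $O(R^0)=A$, such that for every profile $R$ and agent $k$,
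\[
\{f(R'_k,R_{-k}):R'_k\in\mathcal D\}=\bigcap_{j\ne k}O(R_j).
\]
In particular, $f(R)$ lies in every $O(R_j)$, and it is best for $R_k$ in $\bigcap_{j\ne k}O(R_j)$.
\end{prop}

We now describe the spaces of our first theorem. Let $J$ be $(0,\infty)$ or $\mathbb R$, and let $A=\mathbb R^{m-1}\times J$. We regard $x=(c_x,r_x)$ as a ball with center $c_x$ and radius $r_x$.\footnote{If $J=\mathbb R$, the radius is a formal coordinate.} With $|\cdot|$ the Euclidean norm, $y$ \emph{covers} $x$ if
\[
r_y\ \ge\ \rho(x,y):=r_x+|c_x-c_y|.
\]
Every nonempty finite set has a unique cover of smallest radius. For two points this radius is
\[
H(x,y)=\max\Big\{r_x,\ r_y,\ \tfrac12\big(r_x+r_y+|c_x-c_y|\big)\Big\}.
\]
Fix a differentiable, strictly increasing and strictly concave function $v:J\to\mathbb R$, and put
\[
d_v(x,y)=2v(H(x,y))-v(r_x)-v(r_y).
\]
We call $(A,d_v)$ a \emph{curved ball space} of dimension $m$. By Lemmas~\ref{bend} and~\ref{cyl}, $d_v$ is a geodesic metric, and $v(r_x)$ is a height function whose order is the covering relation.

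A \emph{covering preference} with peak $p$ is a preference such that
\begin{enumerate}
\item[(C1)] if $y$ and $z$ cover $p$, then $y$ is weakly preferred to $z$ if and only if $r_y\le r_z$;
\item[(C2)] if $y$ does not cover $p$, then its enlargement $(c_y,\rho(p,y))$ is strictly preferred to $y$.
\end{enumerate}
Let $\mathcal C_0$ consist of $R^0$ and all covering preferences. We check in the Appendix that $\mathcal M_0\subseteq\mathcal C_0$.

\begin{theorem}\label{curved}
Let $n\ge3$, let $A$ be a curved ball space of dimension $m\ge3$, and let $\mathcal M_0\subseteq\mathcal D\subseteq\mathcal C_0$. For a rule $f:\mathcal D^n\to A$, the following are equivalent.
\begin{enumerate}
\item[(a)] $f$ is onto and pairwise strategy-proof.
\item[(b)] $f$ is onto and group strategy-proof.
\item[(c)] $f$ is a target rule with a default for the height $v(r_x)$. That is, at every $R\ne R^{0N}$ it selects the smallest cover of $\tau(R)$.
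\end{enumerate}
In particular, such a rule exists, is unique up to its default, and is efficient, anonymous and tops-only.
\end{theorem}

We turn to a normed space $V$ with closed unit ball $B$. By a \emph{face} we mean a set $F=\{x\in B:\varphi(x)=1\}$, where $\varphi$ is a linear functional of norm one. The ball is a \emph{cylinder} if $V$ is linearly isometric to $Y\times\mathbb R$ with the norm $\max\{\|c\|_Y,|r|\}$, for some normed space $Y$.

\begin{theorem}\label{flat}
Let $n\ge3$, let $A=V$ be a normed space of finite dimension $m\ge1$, and let the domain be $\mathcal M_0$.
\begin{enumerate}
\item[(a)] There is an onto, pairwise strategy-proof rule satisfying replacement domination if and only if $B=\conv(F\cup-F)$ for some face $F$.
\item[(b)] There is such a rule that is also weakly group strategy-proof if and only if $B$ is a cylinder.
\item[(c)] There is an onto, group strategy-proof rule if and only if $m=1$.
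\end{enumerate}
In each case the rule can be taken to be a target rule with a default. The three conditions remain necessary when $A$ is any convex subset of $V$ with nonempty interior.
\end{theorem}

For the most familiar norms, replacement domination is not needed.

\begin{cor}\label{lp}
Let $A=\mathbb R^m$ carry the $\ell_p$ norm, where $m\ge3$ and $1\le p\le\infty$. An onto, pairwise strategy-proof rule exists if and only if $p\in\{1,\infty\}$. One that is also weakly group strategy-proof exists if and only if $p=\infty$.
\end{cor}

\begin{remark}
The leading case of Theorem~\ref{curved} is $v=\log$, for which
\[
d_v(x,y)=\log\frac{H(x,y)^2}{r_xr_y}.
\]
This metric is invariant under translations, rotations and changes of scale. It is a variant of the hyperbolic metric of the upper half-space; similar metrics appear in \citet{BS}. Its distance preferences are continuous. They are also convex, because each set $\{y:H(p,y)^2\le\lambda r_y\}$ is convex. Among balls of one fixed radius, they are the ordinary Euclidean preferences over centers.
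\end{remark}

\begin{remark}
For onto rules, pairwise and group strategy-proofness coincide on the interval and on the spaces of Theorem~\ref{curved}. They differ on every space of Theorem~\ref{flat}(a) with $m\ge2$. The proof of part (c) shows that a coalition of three agents can then manipulate.
\end{remark}

\begin{remark}
Besides $\ell_1$ and $\ell_\infty$, Theorem~\ref{flat}(a) covers the trace norm on symmetric matrices, with $\varphi$ the trace. The rule chooses a matrix of least trace among those that dominate all peaks in the positive semidefinite order.
\end{remark}

\section{The Role of Curvature and of Solidarity}\label{role}

In Theorem~\ref{curved} the space is unbounded and the target is at infinity. Neither feature is needed for existence, and an arbitrarily small departure from a norm is enough.

\begin{prop}\label{cube}
Let $A=[0,1]^m$ carry the $\ell_\infty$ metric $d$, and let $s\in A$. Then $-d(\cdot,s)$ is a height function, and its target rules with a default are weakly group strategy-proof. For every $\varepsilon>0$ there is a geodesic metric $d'$, depending on $s$, with $d\le d'\le(1+\varepsilon)d$, under which the same rules (as functions of the peaks) are group strategy-proof and efficient.
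\end{prop}

These rules are anonymous if ties between lowest upper bounds are broken as a function of $\tau(R)$. For $m\ge2$, Theorem~\ref{flat}(c) shows that $\varepsilon$ cannot be zero.

Next we drop replacement domination. Fix a basis of $V$, and let $x^+$ and $x^-$ be the coordinatewise positive and negative parts of $x$. Call the norm \emph{split} in this basis if it is nondecreasing on the nonnegative orthant and $\|x\|=\|x^+\|+\|x^-\|$ for all $x$.

\begin{prop}\label{plane}
If the norm of a finite-dimensional space is split, then the coordinatewise maximum of the peaks, with any default, is onto and pairwise strategy-proof. Conversely, if a normed plane admits an onto, pairwise strategy-proof rule, then its norm is split in some basis.
\end{prop}

\begin{example}\label{range}
Let $m\ge2$. For $x\in\mathbb R^m$, put $x_0=0$ and
\[
\|x\|=\max_{0\le j\le m}x_j-\min_{0\le j\le m}x_j .
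\]
This norm is split, so the coordinatewise maximum is onto and pairwise strategy-proof.

It is also weakly group strategy-proof. Suppose a coalition moves the outcome from the maximum $w$ to $w+u$. If $u\ge0$, nobody gains. Otherwise, let $u_k<0$ be the smallest coordinate of $u$. An agent whose peak $p$ has $p_k=w_k$ must be in the coalition. Choose $j\in\{0,\dots,m\}$ with $w_j-p_j=\|w-p\|$. Then
\[
\|w+u-p\|\ge(w_j-p_j+u_j)-u_k\ge\|w-p\|,
\]
so this agent does not gain.

However, $B$ is not of the form $\conv(F\cup-F)$. Such an $F$ would be a facet, defined by some functional $x_i-x_j$, and this functional would equal $\pm1$ at every extreme point. But it vanishes at a standard basis vector or at $(1,\dots,1)$, all of which are extreme. Hence replacement domination cannot be omitted from Theorem~\ref{flat}(a) or (b) in any dimension $m\ge2$. \hfill$\blacksquare$
\end{example}

\section{Conclusion}\label{conclusion}

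The incentive foundation of target rules does not depend on the alternatives being one-dimensional. On curved ball spaces of any dimension $m\ge3$, with complete indifference admitted, onto-ness and pairwise strategy-proofness determine the rule up to its default, and no coalition can manipulate it. Normed spaces of dimension at least two support only the weaker incentive properties, and under replacement domination we have identified the finite-dimensional norms that do. The classification of all norms in dimension three or more without that axiom remains open.

\appendix
\section{Appendix}

Whenever we describe a profile by listing the reports of some agents, the remaining agents report $R^0$.

\subsection{Proofs of Propositions~\ref{target} and~\ref{veto}}

\begin{proof}[Proof of Proposition~\ref{target}]
The only lowest upper bound of $\{a\}$ is $a$, so the rule is onto. An agent with peak $p$ ranks the points $u$ above $p$ by their height, since $d(p,u)=\varphi(u)-\varphi(p)$. This gives replacement domination.

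Suppose that one or two agents, not all indifferent, move the outcome from $w$ to $y$. Let $p$ and $q$ be their true peaks, with $p=q$ if only one of them has a peak. By (H1), choose an upper bound $p'$ of $p,y$ between them, an upper bound $q'$ of $q,y$ between them, and an upper bound $u$ of $p',q'$ between them. Since $y$ is above the peaks of all outsiders, $u$ is above all true peaks. Hence $\varphi(w)\le\varphi(u)$, and
\begin{align*}
d(p,w)+d(q,w)&\le d(p,u)+d(q,u)\\
&\le d(p,p')+d(p',q')+d(q',q)\\
&\le d(p,y)+d(q,y).
\end{align*}
The deviation is therefore not a manipulation.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{veto}]
In this proof $R[a]$ is any fixed member of $\mathcal D$ with peak $a$. By pairwise strategy-proofness, a unilateral misreport that does not hurt its author cannot benefit another agent. This has two consequences.
\begin{enumerate}
\item[(i)] When an agent switches from $R^0$ to another report, no other agent gains.
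\item[(ii)] Let $f(R)=a$, $R_k=R[a]$ and $R_i=R^0$, where $i\ne k$. If $Q$ ranks $a$ weakly above $f(Q,R_{-i})$, then $f(Q,R_{-i})=a$.
\end{enumerate}
For (ii), note that at $(Q,R_{-i})$ agent $i$ is not hurt by reporting $R^0$, which gives agent $k$ her peak.

Let $O(Q)$ be the set of outcomes at profiles where some agent reports $Q$. For $i\ne k$, let $\langle i,Q;k,a\rangle$ be the profile at which $i$ reports $Q$ and $k$ reports $R[a]$. We show that
\begin{equation}\label{two}
a\in O(Q)\quad\Longrightarrow\quad f\langle i,Q;k,a\rangle=a\ \text{ for all }i\ne k.
\end{equation}
Suppose $a$ is chosen when agent $j$ reports $Q$, and let $k\ne j$. By strategy-proofness the outcome remains $a$ when $k$ switches to $R[a]$. By (i), it remains $a$ as the agents other than $j,k$ switch to $R^0$ one at a time. This proves \eqref{two} for $i=j$.

If $i\ne j$, use $n\ge3$ to choose $l\notin\{i,j\}$, and let $i$ switch to $Q$ at $\langle j,Q;l,a\rangle$. By (i), applied to agent $j$, the preference $Q$ ranks $a$ weakly above the new outcome. By (ii), the new outcome is $a$. So $a$ is chosen at a profile where $i$ reports $Q$, and the preceding argument applies to $i$. This proves \eqref{two}. The profiles in \eqref{two} contain an indifferent agent, so onto-ness gives $O(R^0)=A$.

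In the asserted equality, the inclusion $\subseteq$ is immediate. Let $a\in\bigcap_{j\ne k}O(R_j)$. By \eqref{two}, the outcome is $a$ when $k$ reports $R[a]$ and all others report $R^0$. Let the agents $i\ne k$ switch to $R_i$ one at a time. The profile just after $i$'s switch can also be reached from $\langle i,R_i;k,a\rangle$ by switches of other agents away from $R^0$. By \eqref{two} and (i), $R_i$ ranks $a$ weakly above its outcome. By (ii) and induction, that outcome is $a$. Hence $f(R[a],R_{-k})=a$.
\end{proof}

\subsection{Rescaling the height, and proof of Proposition~\ref{cube}}

Say that a height function has \emph{property (W)} if the following holds. For every nonempty finite set $T$, every lowest upper bound $w$ of $T$ and every $y\in A$, some $p\in T$ satisfies $d(p,y)\ge d(p,w)$.

\begin{lemma}\label{bend}
Let $\varphi$ be a height function on a geodesic space $(A,d)$. Let $v$ be strictly increasing and strictly concave on an open interval that contains $\varphi(A)$ and is unbounded above. Put
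\begin{align*}
H(x,y)&=\tfrac12\big(d(x,y)+\varphi(x)+\varphi(y)\big),\\
d_v(x,y)&=2v(H(x,y))-v(\varphi(x))-v(\varphi(y)).
\end{align*}
\begin{enumerate}
\item[(a)] $d_v$ is a geodesic metric, and $v\circ\varphi$ is a height function for it, with the same order and the same lowest upper bounds.
\item[(b)] If $y$ is between $x$ and $z$ for $d_v$, then, after possibly exchanging $x$ and $z$, we have $x\preceq y$ and $H(y,z)=H(x,z)$.
\item[(c)] If $\varphi$ has property (W), its target rules are weakly group strategy-proof for $d$ and group strategy-proof for $d_v$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $H(x,y)\ge\varphi(y)$, with equality exactly when $x\preceq y$. Thus $d_v(x,y)>0$ for $x\ne y$. Also $d_v(x,y)\ge v(\varphi(y))-v(\varphi(x))$, with equality exactly when $x\preceq y$.

Put $\alpha=H(x,y)$, $\beta=H(y,z)$ and $t=\varphi(y)\le\min\{\alpha,\beta\}$. The triangle inequality for $d$ says that $H(x,z)\le\alpha+\beta-t$. Therefore
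\[
v(H(x,z))\le v(\alpha+\beta-t)\le v(\alpha)+v(\beta)-v(t),
\]
which is the triangle inequality for $d_v$. Equality requires $H(x,z)=\alpha+\beta-t$ and, by strict concavity, $t\in\{\alpha,\beta\}$. This proves (b).

In either metric, an upper bound $u$ of $x,y$ is between them exactly when $\varphi(u)=H(x,y)$. So (H1) carries over, and so does (H2). The $d$-geodesics from $x$ and from $y$ to such a point $u$ are chains. Parametrized by $v\circ\varphi$ they are $d_v$-geodesics, and together they form a $d_v$-geodesic from $x$ to $y$. This proves (a).

For (c), suppose a coalition moves the outcome from $w=f(R)$ to $y$, where $R\ne R^{0N}$. If $\varphi(y)\ge\varphi(w)$, nobody gains in either metric. Otherwise, take $p\in\tau(R)$ as in (W). Then
\[
H(p,y)\ge\tfrac12\big(\varphi(y)+\varphi(w)\big)>\varphi(y).
\]
So $y$ is not above $p$, and an agent with peak $p$ belongs to the coalition. She does not gain under $d$. Under $d_v$ she strictly loses, because strict concavity gives
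\[
d_v(p,y)>v(\varphi(w))-v(\varphi(p))=d_v(p,w).\qedhere
\]
\end{proof}

\begin{lemma}\label{cyl}
Let $(Y,|\cdot|)$ be a finite-dimensional normed space, and give $Y\times J$ the metric $\max\{|c_x-c_y|,|r_x-r_y|\}$. The radius is a height function with property (W), and its order is the covering relation. If $Y$ is Euclidean, lowest upper bounds are unique.
\end{lemma}

\begin{proof}
The description of the order is immediate, as is (H1) for comparable points. If $x$ and $y$ are incomparable, let $h=\frac12(r_x+r_y+|c_x-c_y|)$ and $e=(c_y-c_x)/|c_y-c_x|$. Then $(c_x+(h-r_x)e,h)$ covers both and is between them.

The smallest cover of a finite set $T$ with center $c$ has radius $\max_{p\in T}(r_p+|c-c_p|)$. This continuous, coercive function of $c$ has a minimum $r_w$, which gives (H2). For any $y$, some $p\in T$ satisfies $|c_y-c_p|\ge r_w-r_p$, which gives (W). In the Euclidean case, the midpoint of two distinct minimizing centers would have a smaller value.
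\end{proof}

Applying Lemma~\ref{bend} to the space of Lemma~\ref{cyl}, with $Y=\mathbb R^{m-1}$ Euclidean, gives the curved ball spaces.

\begin{proof}[Proof of Proposition~\ref{cube}]
For a nonempty finite set $T$, let
\[
t=\min_{p,q\in T}\tfrac12\big(d(p,s)+d(q,s)-d(p,q)\big),
\]
and let $p^*,q^*$ attain the minimum. Then $0\le t\le d(p,s)$ for all $p\in T$. Consider the closed ball in $A$ of radius $t$ about $s$, and the closed balls of radius $d(p,s)-t$ about the points $p\in T$. They meet pairwise. They are boxes with sides parallel to the axes, so they have a common point $u$.

The triangle inequality forces $d(u,s)=t$ and $d(u,p)=d(p,s)-t$. Hence $u$ is an upper bound of $T$, and it is between $p^*$ and $q^*$. A lower upper bound would be strictly closer to both $p^*$ and $q^*$, which is impossible. This proves (H2). Every lowest upper bound has the same height as $u$, so it is between $p^*$ and $q^*$, which gives (W). If $T=\{p,q\}$, the pair $p,q$ attains the minimum, which gives (H1).

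Now apply Lemma~\ref{bend} with $v(t)=t-\varepsilon\log(1+e^{-t})$. Its derivative is strictly decreasing and lies in $(1,1+\varepsilon)$, so $d\le d_v\le(1+\varepsilon)d$.
\end{proof}

\subsection{Two agents and lines}

In this subsection $A$ is geodesic, $\mathcal D\supseteq\mathcal M_0$, and $f$ is onto and pairwise strategy-proof. Abbreviate $O(R[p])$ to $O(p)$, and write $p\to q$ if $q\in O(p)$. Let $g(p,q)$ be the outcome when agents 1 and 2 report $R[p]$ and $R[q]$. Let $\delta(p,q)$ be the distance from $p$ to the set $O(q)$.

By Proposition~\ref{veto}, $g(p,q)$ is a nearest point to $p$ in $O(q)$ and a nearest point to $q$ in $O(p)$. Since nearest points always exist, each $O(p)$ is closed. Also, $p\to q$ if and only if $g(p,q)=q$, and $q\to p$ if and only if $g(p,q)=p$. Thus $\to$ is antisymmetric. It is reflexive, because an agent facing only indifferent agents obtains her peak. Consequently, if all agents who are not indifferent report $R[z]$, and there is at least one such agent, the outcome is $z$.

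\begin{lemma}\label{pair}
For all $p,q,p',q'\in A$:
\begin{enumerate}
\item[(a)] $g(p,q)$ is between $p$ and $q$, so $\delta(p,q)+\delta(q,p)=d(p,q)$;
\item[(b)] $|\delta(p,q)-\delta(p',q')|\le d(p,p')+2d(q,q')$;
\item[(c)] if $p\to q$ and $x$ is between $p$ and $q$, then $x\to q$.
\end{enumerate}
\end{lemma}

\begin{proof}
If (a) fails, some point $z$ on a geodesic from $p$ to $q$ is weakly better than $g(p,q)$ for both agents and strictly better for one. They manipulate by both reporting $R[z]$. For (b), the function $\delta(\cdot,q)$ is 1-Lipschitz, so $\delta(p,\cdot)=d(p,\cdot)-\delta(\cdot,p)$ is 2-Lipschitz. For (c), we have $\delta(x,q)\ge\delta(p,q)-d(p,x)=d(x,q)$, so $\delta(q,x)=0$ by (a).
\end{proof}

A \emph{line} is a subset $L\subseteq A$ that is isometric to an interval and contains every point of $A$ lying between two of its points. We identify $L$ with the interval, which fixes an orientation.

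\begin{lemma}\label{line}
Let $p<q$ lie on a line, and put $g=g(p,q)\in[p,q]$. Then $x\to y$ whenever $p\le x\le y\le g$ or $g\le y\le x\le q$. For $a\in(p,q)$, the \emph{index}
\[
\sigma(a):=\lim_{t\downarrow0}\frac{\delta(a-t,a+t)}{t}-1
\]
exists and equals $\sgn(g-a)$.
\end{lemma}

\begin{proof}
The closed set $O(p)$ contains $p$ and $g$. If it does not contain $[p,g]$, it misses some interval $(b,b')\subseteq[p,g]$ while containing $b$ and $b'$. Take $x\in(b,b')$ nearer to $b'$ than to $b$. Then $g(p,x)\in[p,x]\cap O(p)\subseteq[p,b]$, so $g(p,x)$ is not nearest to $x$ in $O(p)$, a contradiction. Hence $p\to y$ for all $y\in[p,g]$, and Lemma~\ref{pair}(c) gives $x\to y$ for $x\in[p,y]$. The interval $[g,q]$ is treated in the same way.

For small $t$, it follows that $\delta(a-t,a+t)$ equals $2t$ if $g>a$ and $0$ if $g<a$. If $g=a$, then $a\in O(a-t)\cap O(a+t)$. So $\delta(a-t,a+t)$ and $\delta(a+t,a-t)$ are both at most $t$. Their sum is $2t$, so both equal $t$.
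\end{proof}

Lemmas~\ref{pair}(a) and~\ref{line} yield three facts about the index at interior points of a line.
\begin{enumerate}
\item[(I1)] Reversing the orientation changes the sign of $\sigma$.
\item[(I2)] If $\sigma(a)\le0$, then $\sigma(b)=-1$ for all $b>a$.
\item[(I3)] If $\sigma=1$ throughout $(p,q)$, then $p\to q$.
\end{enumerate}

\subsection{Proof of Theorem~\ref{curved}}

We first check that $\mathcal M_0\subseteq\mathcal C_0$. If $y$ covers $p$, then $d_v(p,y)=v(r_y)-v(r_p)$, which gives (C1). If $r_y<\rho:=\rho(p,y)$, then
\[
d_v(p,y)\ge2v\big(\tfrac12(r_y+\rho)\big)-v(r_y)-v(r_p)>v(\rho)-v(r_p),
\]
which gives (C2).

\medskip\noindent\textbf{(c) implies (b).} The rule is clearly onto. Suppose a coalition moves the outcome from $w=f(R)$ to $y$, where $R\ne R^{0N}$. For an agent with peak $p$, the alternative $y$ is weakly worse than a cover of $p$ of radius $\max\{r_y,\rho(p,y)\}$. It is strictly worse if $y$ does not cover $p$.

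If $r_y\ge r_w$, then nobody gains, by (C1). Let $r_y<r_w$. Since $w$ is the smallest cover, some true peak $p$ has $\rho(p,y)\ge r_w>r_y$. An agent with this peak strictly loses. She belongs to the coalition, because $y$ covers the peaks of all outsiders. So no coalition can manipulate.

\medskip\noindent\textbf{(b) implies (a).} This is immediate.

\medskip\noindent\textbf{(a) implies (c).} Let $f$ be onto and pairwise strategy-proof. For $a=(c,r)$ and a unit vector $e\in\mathbb R^{m-1}$, define the \emph{ray} $\lambda_e$ through $a$ and the \emph{tent} $\gamma_e$ with apex $a$ by
\[
\lambda_e(t)=(c+te,\,r+t),\qquad\gamma_e(t)=(c+te,\,r-|t|).
\]
In each case $t$ takes all real values for which the radius is in $J$. We orient rays upward. The two sides of $\gamma_e$ are the parts of $\lambda_e$ and $\lambda_{-e}$ below $a$.

\begin{claim}
Tents and rays are lines.
\end{claim}

\begin{proof}
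Two points on one side of a tent are comparable, and two points on opposite sides have $H=r$. Hence $\gamma_e(t)\mapsto\sgn(t)\,(v(r)-v(r-|t|))$ is an isometry onto an interval.

Let $x,z$ lie on the tent. Their smallest cover $u$ is the highest point of the arc that joins them. Let $y$ be between $x$ and $z$. By Lemma~\ref{bend}(b), we may assume that $x\preceq y$ and $H(y,z)=H(x,z)$. The smallest cover of $y,z$ then covers $x,z$ and has radius $r_u$. By uniqueness it is $u$, so $x\preceq y\preceq u$. Therefore
\[
|c_u-c_x|\le|c_u-c_y|+|c_y-c_x|\le(r_u-r_y)+(r_y-r_x)=|c_u-c_x|.
\]
Equality holds throughout and the norm is Euclidean. So $y$ is on the straight segment from $x$ to $u$, which is part of the arc. Thus tents are lines. Any two points of a ray lie on one side of a tent, so rays are lines too.
\end{proof}

\begin{claim}\label{up}
If $x$ and $y$ lie on a ray and $r_x\le r_y$, then $x\to y$.
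\end{claim}

\begin{proof}
Let $\sigma(a,e)$ be the index at $a$ of the ray $\lambda_e$. The points $\lambda_e(t)$ and $\lambda_{e'}(t)$ are at the same distance $\theta=|v(r+t)-v(r)|$ from $a$. Since $v'(r)>0$, their distance from each other, as $t\to0$, is
\[
2v\big(r+t+\tfrac12|t|\,|e-e'|\big)-2v(r+t)=\big(|e-e'|+o(1)\big)\theta .
\]
Lemma~\ref{pair}(b) gives $|\sigma(a,e)-\sigma(a,e')|\le3|e-e'|$. The index is an integer, and the unit sphere of $\mathbb R^{m-1}$ is connected because $m\ge3$. So $\sigma(a,e)$ does not depend on $e$.

Suppose this common value is $-1$. By Lemma~\ref{line}, applied to $\lambda_e$ and $\lambda_{-e}$, we have $a\to\gamma_e(-t)$ and $a\to\gamma_e(t)$ for small $t>0$. The same lemma, applied to the points $\gamma_e(\pm t)$ of the tent, gives $\gamma_e(-t)\to a$ or $\gamma_e(t)\to a$. This contradicts antisymmetry.

So no ray has index $-1$ at any point. By (I2), no ray has index $0$ at any point either. The claim follows from (I3).
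\end{proof}

\begin{claim}\label{order}
$x\to y$ if and only if $y$ covers $x$.
\end{claim}

\begin{proof}
We first show that
\begin{equation}\label{down}
u\preceq z\ \text{ and }\ z\to u\quad\Longrightarrow\quad z=u.
\end{equation}
Suppose $z\ne u$. Let $e$ be the unit vector in the direction of $c_z-c_u$, or any unit vector if the centers coincide. For small $t>0$, the point $u'=(c_u+te,r_u+t)$ satisfies $u\preceq u'\preceq z$, so it is between $z$ and $u$. Lemma~\ref{pair}(c) gives $u'\to u$, while Claim~\ref{up} gives $u\to u'$. This contradicts antisymmetry.

Let $x\preceq y$ and $u=g(x,y)$. Since $u$ is between $x$ and $y$, we have $u\preceq y$. Also $y\to u$. By \eqref{down}, $u=y$, so $x\to y$.

Conversely, let $x\to y$, and let $z$ be the smallest cover of $x$ and $y$. It is between them, so $z\to y$ by Lemma~\ref{pair}(c). By \eqref{down}, $z=y$, so $y$ covers $x$.
\end{proof}

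\begin{claim}\label{all}
If $Q\in\mathcal D$ has peak $p$, then $O(Q)$ is the set of covers of $p$.
\end{claim}

\begin{proof}
Let agents 1 and 2 report $Q$ and $R[x]$. By Proposition~\ref{veto}, the outcome is $x$ if and only if $x\in O(Q)$. By Proposition~\ref{veto} and Claim~\ref{order}, the outcome is best for $Q$ among the covers of $x$. If $x$ covers $p$, then (C1) shows that $x$ is the unique such best point. If $x$ does not cover $p$, then (C2) provides a cover of $x$ that is strictly better than $x$.
\end{proof}

Now let $R\ne R^{0N}$. By Proposition~\ref{veto} and Claim~\ref{all}, $f(R)$ covers $\tau(R)$, and every agent weakly prefers it to every other cover of $\tau(R)$. By (C1), it is the smallest cover. \qed

\subsection{Proofs of Theorem~\ref{flat} and Corollary~\ref{lp}}

\noindent\textbf{(If part)} Let $B=\conv(F\cup-F)$, where $F$ is defined by $\varphi$. Any difference $y-x$ can be written as $k-k'$, where $k$ and $k'$ are nonnegative multiples of points of $F$ and $\|y-x\|=\|k\|+\|k'\|$. The point $x+k=y+k'$ is above $x$ and $y$ and between them, which gives (H1). The upper bounds of a finite set containing $p$ therefore form a nonempty closed set. On it $\varphi(u)=\varphi(p)+\|u-p\|$, which gives (H2). Proposition~\ref{target} now proves sufficiency in (a).

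Sufficiency in (b) follows from Proposition~\ref{target} and Lemmas~\ref{cyl} and~\ref{bend}(c). For (c), take the largest peak. Nobody gains from a higher outcome, and a lower one requires the participation of an agent who currently obtains her peak.

\medskip\noindent\textbf{(Only-if part)} Let $A\subseteq V$ be convex with nonempty interior, and let $f$ be onto and pairwise strategy-proof. The main step shows that on some open set the relation $\to$ is invariant under translations and dilations.

\begin{lemma}\label{cone}
After a translation of $A$, there are a neighborhood $U\subseteq A$ of $0$ and a set $K\subseteq V$, closed under multiplication by nonnegative scalars, such that
\[
x\to y\iff y-x\in K\qquad(x,y\in U).
\]
Moreover, $K$ is closed and $K\cap-K=\{0\}$. Every $x\in V$ can be written as $k-k'$ with $k,k'\in K$ and $\|x\|=\|k\|+\|k'\|$.
\end{lemma}

\begin{proof}
Let $E$ be the set of extreme points of $B$. For $e\in E$ and $a$ in the interior of $A$, the set $(a+\mathbb Re)\cap A$ is a line. Indeed, a point off this set that is between two of its points would express $e$ as a proper convex combination of other unit vectors. Orient the line by $e$, and let $\sigma(a,e)$ be its index at $a$. By Lemma~\ref{pair}(b),
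\begin{equation}\label{lip}
|\sigma(a,e)-\sigma(a,e')|\le3\|e-e'\|.
\end{equation}

By Lemma~\ref{line}, $\sigma(a,e)=\sgn(\delta(a-te,a+te)-t)$ for any $t>0$ with $a\pm te\in A$. So, for fixed $e$, the sets where $\sigma(\cdot,e)=1$ and where $\sigma(\cdot,e)=-1$ are open. By (I2), their union is dense in the interior of $A$.

Choose a finite set $E'\subseteq E$ such that each point of $E$ is at distance less than $1/3$ from $E'$. Shrinking an open ball once for each $e\in E'$, we obtain an open ball $W\subseteq A$ on which $\sigma(\cdot,e)$ is constant and nonzero for every $e\in E'$. By \eqref{lip}, the same holds for every $e\in E$. Let $E^+$ be the set of $e$ for which the constant is $1$. By (I1), exactly one of $e$ and $-e$ lies in $E^+$. By (I3),
\begin{equation}\label{edge}
x\to x+te\qquad\text{if }e\in E^+,\ t>0\text{ and }x,\,x+te\in W.
\end{equation}

Translate so that $W$ is centered at $0$, and let $U=\frac13W$. Every point of $V$ between two points of $U$ lies in $W$. An \emph{expansion} of a vector $k$ is a finite sum $k=\sum_jt_je_j$ with $t_j>0$, $e_j\in E$ and $\sum_jt_j=\|k\|$. Every vector has one, because $B=\conv E$. Let $K$ be the set of vectors all of whose expansions use only members of $E^+$. It is closed under multiplication by nonnegative scalars. Fix $x,y\in U$.

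Suppose $x\to y$, and let $te$ be a term in an expansion of $y-x$. Then $y-te$ is between $x$ and $y$, so $y-te\to y$. By \eqref{edge} and antisymmetry, $-e\notin E^+$. Hence $y-x\in K$.

Suppose $y-x\in K$ and $u=g(x,y)\ne y$. Since $u$ is between $x$ and $y$, expansions of $y-u$ and $u-x$ add up to an expansion of $y-x$. So any term $te$ in an expansion of $y-u$ has $e\in E^+$. The point $u+te$ is between $u$ and $y$, hence between $x$ and $y$. By \eqref{edge}, $u\to u+te$. But $y\to u$, so Lemma~\ref{pair}(c) gives $u+te\to u$, a contradiction. Hence $u=y$ and $x\to y$.

Finally, $K$ is closed because $O(0)$ is, and $K\cap-K=\{0\}$ by antisymmetry. For small $x$, the required decomposition is $k=g(0,x)$ and $k'=g(0,x)-x$. The general case follows by scaling.
\end{proof}

All points used below are close enough to $0$ for Lemma~\ref{cone} to apply.

\medskip\noindent\emph{Part (a).} Assume replacement domination. We first show that, near $0$,
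\begin{equation}\label{add}
x\to y,\ \ x\to w,\ \ y\to w\quad\Longrightarrow\quad\|w-x\|=\|w-y\|+\|y-x\|.
\end{equation}
If this fails, then $x\ne y$, and there is $t\ge0$ with $\|w-x\|-\|y-x\|<t<\|w-y\|$. Put $z=y+t(y-x)/\|y-x\|$. By Lemma~\ref{cone}, $z\in O(x)\cap O(y)$. Let agents 1 and 2 have peaks $x$ and $y$. By Proposition~\ref{veto}, agent 3 can bring about either $w$ or $z$. Agent 1 strictly prefers $w$ and agent 2 strictly prefers $z$, contrary to replacement domination.

Take small $a,b\in K$, and let $w$ be the outcome when three agents have peaks $0$, $a$ and $a+b$. The first agent could obtain $a+b\in O(a)\cap O(a+b)$, so
\[
\|w\|\le\|a+b\|\le\|a\|+\|b\|.
\]
In particular, $w$ is near $0$. Applying \eqref{add} to $(0,a,w)$ and to $(a,a+b,w)$ gives
\[
\|w\|=\|a\|+\|b\|+\|w-a-b\|.
\]
Hence $w=a+b$. It follows that $a+b\in K$ and $\|a+b\|=\|a\|+\|b\|$.

By scaling, $K$ is a convex cone on which the norm is additive. Since $K-K=V$, there is a linear functional $\varphi$ that equals the norm on $K$. For the decomposition $x=k-k'$ of Lemma~\ref{cone}, we have $\varphi(x)=\|k\|-\|k'\|\le\|x\|$, with equality only if $x\in K$. So the unit vectors of $K$ form the face $F$ defined by $\varphi$. The same decomposition shows that $B=\conv(F\cup-F)$.

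\medskip\noindent\emph{Part (b).} Assume that $f$ is also weakly group strategy-proof. From part (a) we use only that $K$ is the cone over a face $F$, defined by $\varphi$.

Let $a,b,c\in F$, let $\varepsilon>0$ be small, and let $w$ be the outcome when three agents have peaks $\varepsilon a$, $\varepsilon b$ and $\varepsilon c$. All three accept $\varepsilon(a+b+c)$, so $w$ is within $2\varepsilon$ of their peaks and is near $0$. Its distance from each peak is thus $\varphi(w)-\varepsilon$, which we write as $\varepsilon\mu$. If $\mu>1$, all three strictly gain by reporting the peak $0$. So $0\le\mu\le1$.

The vectors $w/\varepsilon-a$, $w/\varepsilon-b$ and $w/\varepsilon-c$ lie in $\mu F$. With $z=w/\varepsilon+(1-\mu)a$, convexity of $F$ gives
\[
z-a,\ \ z-b,\ \ z-c\ \in F.
\]
This is the three-point criterion for central symmetry of \citet{CK}; we include the short argument. Fix a Euclidean norm $|\cdot|$ on $V$, and choose $a,b\in F$ to maximize $|a-b|$. For any $c\in F$, the corresponding $z$ satisfies
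\[
2|a-b|^2\ge|a-(z-a)|^2+|b-(z-b)|^2=2|a-b|^2+2|a+b-z|^2 .
\]
So $z=a+b$, and $a+b-c\in F$ for every $c\in F$. Thus $F=o+C$, where $o=\frac12(a+b)$ and $C=-C\subseteq\ker\varphi$. Then $B=\conv(F\cup-F)=[-o,o]+C$ is a cylinder.

\medskip\noindent\emph{Part (c).} Suppose that $m\ge2$ and that $f$ is group strategy-proof. The function $x\mapsto\delta(-x,x)-\delta(x,-x)$ is odd and continuous. A small sphere about $0$ is connected, so the function vanishes at some point $x$ of that sphere. By Lemma~\ref{pair}(a), $\delta(-x,x)=\delta(x,-x)=\|x\|$.

Let $w$ be the outcome when three agents have peaks $-x$, $x$ and $0$. Since $w\in O(x)\cap O(-x)$, the first two agents weakly prefer $0$ to $w$. If $w\ne0$, the three agents manipulate by reporting the peak $0$. So $w=0$. Then $x$ and $-x$ both lie in $K$, which contradicts $K\cap-K=\{0\}$. \qed

\begin{proof}[Proof of Corollary~\ref{lp}]
The $\ell_1$ ball is the convex hull of the standard simplex and its negative, and the $\ell_\infty$ ball is a cylinder. So the existence statements follow from Theorem~\ref{flat}.

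For the converse we use the proof of Lemma~\ref{cone}, which does not assume replacement domination. If $1<p<\infty$, then $E$ is the whole unit sphere, which is connected. By \eqref{lip}, $\sigma(0,\cdot)$ is constant. It is also odd and nonzero, a contradiction.

If $p=1$, we may change the signs of coordinates so that $E^+$ is the standard basis. Then $K$ is the nonnegative orthant, which is the cone over the standard simplex. For $m\ge3$ this simplex is not centrally symmetric, so the argument for part (b) rules out weak group strategy-proofness.
\end{proof}

\subsection{Proof of Proposition~\ref{plane}}

Let the norm be split. The coordinatewise maximum is clearly onto. Suppose that one or two agents, not all indifferent, move the outcome from $w$ to $y$. Let $p$ and $q$ be their true peaks, with $p=q$ if only one of them has a peak. Since $y$ is coordinatewise at least the peak of every outsider, $w\le\max\{y,p,q\}$. Therefore
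\[
0\le w-p\le(y-p)^++(y-q)^-,\qquad0\le w-q\le(y-q)^++(y-p)^- .
\]
Taking norms and adding gives $\|w-p\|+\|w-q\|\le\|y-p\|+\|y-q\|$. So the deviation is not a manipulation.

Conversely, let a normed plane admit an onto, pairwise strategy-proof rule, and take $K$ from Lemma~\ref{cone}. The sets $K$ and $-K$ meet the unit circle in disjoint nonempty closed sets. Since the circle is connected, there is a small $x\notin K\cup-K$. The vectors $k=g(0,x)$ and $k'=k-x$ are then nonzero members of $K$.

The point $k$ is nearest to $x$ in $O(0)$, which contains $(1+t)k$ for small $|t|$. It is also nearest to $0$ in $O(x)$, which contains $k+tk'$ for small $|t|$. Hence
\[
\|k'+tk\|\ge\|k'\|\qquad\text{and}\qquad\|k+tk'\|\ge\|k\|
\]
for small $|t|$, and by convexity for all real $t$.

It follows that $k$ and $k'$ form a basis. In this basis, the norm is a convex function of each coordinate with a minimum at zero, so it is nondecreasing on the nonnegative quadrant. Finally, $\|k-k'\|=\|k\|+\|k'\|$ implies $\|\alpha k-\beta k'\|=\alpha\|k\|+\beta\|k'\|$ for all $\alpha,\beta\ge0$. The norm is therefore split. \qed

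\end{document}
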